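# Minimax Estimation of Quantiles in Finite Populations and the Size of the Continuum

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite population sampling a risk is a finite sum, so any function of the data can serve as an estimator. Malinovsky and Rinott found a minimax strategy for a population quantile among strategies that are invariant under monotone transformations, and obtained partial results without invariance. We show that the unrestricted problem cannot be settled in ZFC. If the median of five values is estimated from four of them, the minimax probability of error is $7/13$ when $2^{\aleph_0}>\aleph_\omega$, and is strictly smaller under the continuum hypothesis. For a slightly asymmetric loss, the best invariant strategy is minimax in the first case and is not minimax in the second.

For stratified populations we obtain exact equivalences. Borel estimators and arbitrary estimators give the same minimax risk in all these problems if and only if $2^{\aleph_0}>\aleph_\omega$. There is also a Stein-type effect whose critical dimension measures the continuum: in a problem with absolute rank loss and $d$ unrelated strata, the best invariant strategy, applied to each stratum separately, is minimax if and only if $2^{\aleph_0}\ge\aleph_{d-1}$. Finally, we find the limiting minimax risk per stratum for every stratum size, sample size and rank loss.

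**Keywords:** Rank loss, sampling strategies, Borel estimators, Stein phenomenon, Ramsey theory, continuum hypothesis

## 1. Introduction

This paper concerns minimax estimation of finite population quantiles with no restriction on the estimator. The loss depends on the rank of the estimate in the population, and the statistician chooses both a design and an estimator. Malinovsky and Rinott (2011) proved that simple random sampling with a suitable order statistic is minimax among invariant strategies. They also compared it with two classes of non-invariant estimators, using Ramsey's theorem for one of them. Their work leaves two questions: what is the minimax risk over all strategies, and when does the best invariant strategy attain it?

We prove that both questions have instances that are independent of the usual axioms of set theory (ZFC), with a population of five units and a sample of four. The mechanism is as follows. It is sometimes profitable to report a number just below an observed value, so close to it that no unobserved value lies in between. How reliably this can be done depends on the cardinality $\mathfrak c=2^{\aleph_0}$ of the real line. When $\mathfrak c$ is small, observed values can be used to produce finite lists that tend to contain unobserved ones.

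For one population the resulting difference in risk is small. With many strata it can approach a third of the risk. In an example with three strata of three units each, the continuum hypothesis (CH) is equivalent to the failure of minimaxity of the natural strategy. The estimators that exploit a small continuum are not Borel, and are not meant for use. They show that a measurability requirement, although unnecessary for defining the risk, can change the answer. We determine exactly when it is harmless throughout this class of problems.

The closest earlier independence result is that of Ben-David et al. (2019). They showed that one can learn a finite set of nearly maximal probability if and only if $\mathfrak c<\aleph_\omega$. Hart (2019) related this to a theorem of Kuratowski (1951), which we also use, and showed that the learner cannot be Borel. In our problem the decision is one real number per stratum, and the question is an exact risk at a fixed sample size. For iid sampling, minimaxity of best invariant estimators of a distribution function is due to Yu and Chow (1991) and Yu and Phadia (1992). Minimax results for finite population totals are surveyed in Rinott (2009); see also Aronow and Lopatto (2026). The main combinatorial device of Section 3 comes from Shelah (1977), and the passage from such trees to Borel objects is familiar in model theory; see Baldwin and Laskowski (2019). The use of the ordering of gaps in Section 4 is suggested by the partition theorem of Blass (1981).

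Section 2 contains the notation and a symmetrization lemma. Section 3 compares Borel and arbitrary estimators. Section 4 gives the independence results for one population, Theorems 4.1 and 4.2. In Section 5, Theorem 5.1 gives the critical number of strata in an example, and Theorem 5.2 treats all stratum sizes, sample sizes and losses.

## 2. Definitions and notations

The **population** consists of $d\ge1$ strata of $N$ labeled units each. The **parameter** is $x=(x^1,\dots,x^d)$, where each $x^h\in\mathbb R^N$ has distinct coordinates. No relation between strata is assumed. The **rank** of a number $a$ in stratum $h$ is $NF_{x^h}(a)$, the number of coordinates of $x^h$ that do not exceed $a$. For a function $\ell:\{0,\dots,N\}\to[0,\infty)$, the **loss** of an estimate $a=(a_1,\dots,a_d)$ is

$$L(a,x)=\sum_{h=1}^d\ell\big(NF_{x^h}(a_h)\big).\tag{1}$$

Malinovsky and Rinott (2011) take $d=1$ and, for the $k$-th quantile,

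$$\ell(r)=G(|r-k|/N),\qquad G\text{ nonnegative and increasing}.\tag{2}$$

A **design** $\mathcal P$ is a distribution on samples $S$ containing $n$ units of each stratum. Independent simple random sampling in the strata is denoted by $\mathcal P_s$. The **data** $D=D[S,x]$ are the sampled labels with their values. An **estimator** $\delta$ assigns to each $D$ distributions $\delta_D^1,\dots,\delta_D^d$ on $\mathbb R$, from which the estimates are drawn. It is **nonrandomized** if these are point masses, and **Borel** if they are Borel kernels. The **risk** of the strategy $(\mathcal P,\delta)$ is

$$R(\mathcal P,\delta;x)=\sum_S\mathcal P(S)\sum_h\int\ell\big(NF_{x^h}(a)\big)\,\delta^h_{D[S,x]}(da).$$

It is defined however $\delta_D$ depends on $D$. The **minimax risk** is

$$V_d=\inf_{\mathcal P,\delta}\ \sup_xR(\mathcal P,\delta;x).$$

We write $V_d^B$ for the same quantity with $\delta$ restricted to Borel estimators.

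An estimator is **symmetric** if it depends only on $y=(y^1,\dots,y^d)$, where $y^h$ lists the values observed in stratum $h$ in increasing order. We then write $\delta_y$.

Under $\mathcal P_s$, let $Y_j$ be the $j$-th smallest observation in a stratum, and let $\rho_j$ be its rank. The law of $\rho_j$ does not depend on $x$. Set

$$v^*=\min_jE\ell(\rho_j),\qquad \overline v=\min\{v^*,\ell(0),\ell(N)\},\qquad \underline v=\min\{\overline v,\ \min_jE\ell(\rho_j-1)\}.\tag{3}$$

The **best invariant strategy** uses $\mathcal P_s$ and reports $Y_{j^*}$ in each stratum, where $j^*$ attains $v^*$. Its risk is the constant $dv^*$.

All proofs are in ZFC. Recall that CH is the statement $\mathfrak c=\aleph_1$, and that $\mathfrak c\ne\aleph_\omega$. If ZFC is consistent, then it remains so after adding either CH or $\mathfrak c=\aleph_{\omega+1}$; see Kunen (1980). Independence is meant in this sense.

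**Lemma 2.1.** *In computing $V_d$ and $V_d^B$ it suffices to consider $\mathcal P_s$ and symmetric estimators. For $V_d$ it suffices to consider uniform mixtures of finitely many nonrandomized symmetric estimators.*

*Proof.* The first part is the symmetrization in Proposition 5.1 of Malinovsky and Rinott (2011), carried out within strata. Given $(\mathcal P,\delta)$ and $y$, draw $S$ from $\mathcal P$, match its labels with the observed values uniformly at random in each stratum, and apply $\delta$. This defines a symmetric estimator, which is Borel if $\delta$ is. Its risk under $\mathcal P_s$ is the average of $R(\mathcal P,\delta;\cdot)$ over all within-stratum permutations of $x$.

Next replace $\delta^h_y$ by the uniform distribution on its quantiles of orders $(i-\frac12)/T$, $i=1,\dots,T$. The probability of any interval changes by at most $1/T$. Hence the risk changes by at most $d(N+1)\max\ell/T$, uniformly in $x$. □

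## 3. Borel and arbitrary estimators

**Theorem 3.1.** *The equality $V_d=V_d^B$ holds for all $d,N,n$ and $\ell$ if and only if $\mathfrak c>\aleph_\omega$.*

Necessity will follow from Theorem 5.1. Sufficiency rests on the next result, which says that on each finite set an arbitrary estimator can be imitated by one fixed Borel estimator, up to a monotone transformation.

**Proposition 3.1.** *Assume $\mathfrak c>\aleph_\omega$, and let $\mathcal T$ be a finite family of functions $t:\mathbb R^{nd}\to\mathbb R$. There are Borel functions $\tilde t$, $t\in\mathcal T$, such that every finite $A\subset\mathbb R$ has a strictly increasing map $\varphi:A\to\mathbb R$ satisfying*

$$a\le\tilde t(y)\iff\varphi(a)\le t(\varphi(y))\qquad(a\in A,\ y\in A^{nd},\ t\in\mathcal T).\tag{4}$$

Apply this to the coordinates of the estimators in a finite mixture $\delta$ from Lemma 2.1, extended arbitrarily to $\mathbb R^{nd}$. Let $A$ be the set of values in a population $x$. By (4), $R(\mathcal P_s,\tilde\delta;x)=R(\mathcal P_s,\delta;\varphi(x))$. Thus $V_d^B\le V_d$, as required.

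We need two lemmas. The first is a version of the argument with boxes and proper sequences in Shelah (1977); we include a proof. Let $X_j$ be the set of sequences $u=(u(1),\dots,u(j))$ of ordinals below $\omega_j$. A tuple $(u_1,\dots,u_j)$ of elements of $X_j$ is **proper** if $u_i(i)>u_l(i)$ whenever $l\ne i$.

**Lemma 3.1.** *Let $1\le p\le j$, and let $\mathcal G$ be a countable family of functions on $(X_{j+1})^j$, each with countable range. There is an injection $\iota:X_j\to X_{j+1}$ with the following property. For every proper $(u_1,\dots,u_j)$ and every $g\in\mathcal G$ there is $w\in X_{j+1}$ such that $(\iota u_1,\dots,\iota u_j,w)$ is proper, and $g(\iota u_1,\dots,\iota u_j)$ is unchanged when $\iota u_p$ is replaced by $w$.*

*Proof.* Let $u[\alpha,\beta]$ be obtained from $u\in X_j$ by putting $\alpha$ in coordinate $p$ and appending $\beta$. We take $\iota u=u[\alpha_{u(p)},\beta_{u(p)}]$, where $(\alpha_\xi)_{\xi<\omega_j}$ and $(\beta_\xi)_{\xi<\omega_j}$ are strictly increasing sequences in $\omega_{j+1}$, chosen recursively.

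At step $\xi$, consider $g\in\mathcal G$ and a proper tuple with $u_p(p)=\xi$. The points $\iota u_l$, $l\ne p$, are already defined. Using $u_p[\alpha,\beta]$ as the $p$-th argument makes $g$ a function of $(\alpha,\beta)$. Call $(\alpha,\beta)$ *bad* if no $(\alpha',\beta')$ with $\alpha'<\alpha$ and $\beta'>\beta$ has the same value.

For a given value, at most one column $\alpha$ contains bad points of that value with unbounded $\beta$. Indeed, if two columns did, any such point in the later column would have a higher point of the same value in the earlier one. There are at most $\aleph_j$ choices of the tuple, the function and the value. By regularity of $\omega_{j+1}$, we can choose $\alpha_\xi$ above all earlier $\alpha$'s and all exceptional columns. We can then choose $\beta_\xi$ above all earlier $\beta$'s and all bad points of column $\alpha_\xi$.

Now $(\alpha_\xi,\beta_\xi)$ is not bad, so there is $w=u_p[\alpha',\beta']$ with the same value of $g$, where $\alpha'<\alpha_\xi$ and $\beta'>\beta_\xi$. In the extended tuple, $\iota u_p$ is largest in coordinate $p$, the point $w$ is largest in coordinate $j+1$, and $\iota u_i$ is largest in each remaining coordinate $i$. □

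For $z\in\mathbb R^j$, let $W(z)$ list the coordinates of $z$, followed in a fixed order by all values $t(z_{i_1},\dots,z_{i_{nd}})$, $t\in\mathcal T$. Let $Q$ be the least of $1,2,4,\dots$ for which unequal entries $w$ of $W(z)$ have unequal $\lfloor Qw\rfloor$. The **color** $c(z)$ consists of $j$, $Q$ and the list of these integers. There are countably many colors. The color determines the equalities among the entries of $W(z)$, their order and their integer parts. It also determines the color of any tuple formed from specified coordinates of $z$.

For $s\ge1$, let $\mathcal C_s$ be the family of **cells** $(i2^{-s},(i+1)2^{-s}]$ contained in $(-s,s]$. Each has two children in $\mathcal C_{s+1}$. The other cells of $\mathcal C_{s+1}$ are called *new*. We regard a map on $\mathcal C_s$ as a tuple, ordered from left to right.

**Lemma 3.2.** *Assume $\mathfrak c>\aleph_\omega$. For every $M$ there are strictly increasing maps $z_s:\mathcal C_s\to\mathbb R$, $s\le M$, such that for $s<M$:*

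*(a) the restriction of $z_{s+1}$ to any choice of one child of each cell of $\mathcal C_s$ has color $c(z_s)$;*

*(b) for a new cell $I$ on the right (left), $\lfloor z_{s+1}(I)\rfloor$ is larger (smaller) than the integer parts of all entries of $W(z_s)$.*

*Proof.* We construct $J=|\mathcal C_M|$ points, one at a time. If $|\mathcal C_s|\le j<2|\mathcal C_s|$ for some $s$, set $p(j)=j-|\mathcal C_s|+1$. Otherwise set $p(j)=1$.

Since $|X_J|\le\mathfrak c$, there is an injection $\psi_J:\mathbb Z\times X_J\to\mathbb R$ with $\lfloor\psi_J(i,u)\rfloor=i$. For $j=J-1,\dots,1$, apply Lemma 3.1 with $p=p(j)$ to the functions

$$(w_1,\dots,w_j)\mapsto c\big(\psi_{j+1}(i_1,w_1),\dots,\psi_{j+1}(i_j,w_j)\big),\qquad(i_1,\dots,i_j)\in\mathbb Z^j,$$

and set $\psi_j(i,u)=\psi_{j+1}(i,\iota u)$.

Call a real $j$-tuple *good* if it has the form $(\psi_j(i_l,u_l))_{l\le j}$ with $(u_1,\dots,u_j)$ proper. Its entries are distinct. By Lemma 3.1, a good $j$-tuple with $j<J$ extends to a good $(j+1)$-tuple whose last entry has any prescribed integer part. If we prescribe the integer part of entry $p(j)$, the last entry can be taken to be a *twin* of that entry: substituting it for entry $p(j)$ preserves the color of the $j$-tuple.

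Start with $|\mathcal C_1|$ points having increasing integer parts, and call them $z_1$. Given $z_s$, the next $|\mathcal C_s|$ steps produce a twin of each of its points. Assign each point and its twin to the two children of its cell, in increasing order. Then add points for the new cells, with integer parts that increase from left to right and satisfy (b).

To verify (a), replace the twins in the chosen tuple by their originals, latest first. At each replacement all the other entries existed when that twin was chosen, so the color is preserved. Since colors determine order and integer parts, $z_{s+1}$ is strictly increasing. □

*Proof of Proposition 3.1.* Fix $M$, and write $z_s(a)$ for the value of $z_s$ on the cell containing $a$. For $y\in\mathbb R^{nd}$, let $s=s(y)$ be the least $s$ for which the coordinates of $y$ lie in $(-s,s]$, with unequal coordinates in different cells of $\mathcal C_s$. Suppose $s<M$, and put $w=t(z_s(y))$.

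By (a), any choice of one cell of $\mathcal C_M$ inside each cell of $\mathcal C_s$ gives a tuple of color $c(z_s)$. The choice can be made to include the cells of all coordinates of $y$. With $Q$ taken from $c(z_s)$, it follows that

$$\lfloor Q\,t(z_M(y))\rfloor=\lfloor Qw\rfloor,\qquad\lfloor Qz_M(a)\rfloor=\lfloor Qz_s(a)\rfloor\quad(-s<a\le s).\tag{5}$$

We define $t^M(y)$ in two cases.

If $w=z_s(I)$ for a cell $I$, then $t(z_M(y))$ equals the point chosen inside $I$, for every choice that includes the cells of $y$. Therefore $I$ contains a coordinate $y_i$, since otherwise two different points could be chosen. Thus $t(z_M(y))=z_M(y_i)$, and we set $t^M(y)=y_i$.

Otherwise, let $t^M(y)$ be the right endpoint of the last cell $I\in\mathcal C_s$ with $z_s(I)<w$, or $-s$ if there is none.

Suppose the points of $A$ lie in different cells of $\mathcal C_M$. For $a\in A$ and $y\in A^{nd}$ with $s(y)<M$, we claim that

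$$a\le t^M(y)\iff z_M(a)\le t(z_M(y)).\tag{6}$$

In the first case this holds because $z_M$ is strictly increasing on $A$. In the second case it follows from (5) when $-s<a\le s$, because $\lfloor Qz_s(a)\rfloor\ne\lfloor Qw\rfloor$. When $a>s$, properties (a), (b) and monotonicity give $\lfloor z_M(a)\rfloor>\lfloor w\rfloor=\lfloor t(z_M(y))\rfloor$, so both sides are false. Similarly both are true when $a\le-s$.

Finally, partition $\mathbb R^{nd}$ into countably many Borel pieces, according to $s(y)$ and the cells of $\mathcal C_{s(y)}$ containing the coordinates. On a given piece, $t^M$ is one of finitely many functions, namely a coordinate or a constant endpoint. By a diagonal argument there is a subsequence of $M$ along which every $t^M$ is eventually the same function on each piece. The limits $\tilde t$ are Borel. For a finite $A$, take $M$ large in this subsequence and $\varphi=z_M$. Then (6) gives (4). □

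## 4. Independence results for a single population

### 4.1. The median of five values

In this section $d=1$, $N=5$ and $n=4$. The first theorem concerns the value of the minimax risk.

**Theorem 4.1.** *Consider any loss (2) with $k=3$, normalized so that $G(0)=0$ and $G(1/5)=1$. Then $V_1^B=7/13$. Moreover,*

$$V_1=\frac7{13}\ \text{ if }\ \mathfrak c>\aleph_\omega,\qquad V_1\le\frac{43}{80}<\frac7{13}\ \text{ under CH}.$$

*In particular, the statement $V_1=7/13$ is independent of ZFC.*

The best invariant strategy has risk $3/5$ here, so it is never minimax. If underestimation is made a little more costly than overestimation, its minimaxity becomes undecidable.

**Theorem 4.2.** *Let $\ell(r)=17(3-r)^++15(r-3)^+$. The best invariant strategy $(\mathcal P_s,Y_3)$ has risk $9$, and $V_1^B=9$. It is minimax among all strategies if $\mathfrak c>\aleph_\omega$. Under CH we have $V_1\le9-2/225$, so it is not minimax.*

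**Remark 4.1.** The loss in Theorem 4.2 is invariant, but is not of the form (2) with integer $k$. After an affine change of the loss, the proof also covers the squared error $(F_x(a)-97/160)^2$. In neither theorem do we determine the exact value of $V_1$ for $\mathfrak c<\aleph_\omega$.

### 4.2. The estimators

Put $\lambda=\ell(2)$ and $\mu=\ell(4)$, so that $(\lambda,\mu)$ is $(1,1)$ or $(17,15)$. Write the population as $x_1<\dots<x_5$, and let $x^{(i)}$ be the sample omitting $x_i$. For a symmetric estimator and a sample $y_1<\dots<y_4$, set

$$p(y)=\delta_y\big((-\infty,y_3)\big),\qquad p_i=p(x^{(i)}),\qquad\sigma(x)=\delta_{x^{(3)}}\big((-\infty,x_3)\big).$$

The third observation is $x_4$ for $i\le3$, and $x_3$ for $i\ge4$. Therefore

$$5R(\mathcal P_s,\delta;x)\ge3\mu-\Gamma(x),\qquad\Gamma(x):=\mu(p_1+p_2+p_3)-\lambda\big(p_4+p_5+\sigma(x)\big).\tag{7}$$

Equality holds if each $\delta_y$ is concentrated on $[y_2,y_3]$.

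Enumerate the rationals as $q_1,q_2,\dots$. For $a<b$, let $\Delta(a,b)$ be the least $i$ with $a\le q_i<b$. For $a<b<c$, the numbers $\Delta(a,b)$ and $\Delta(b,c)$ differ, and the smaller is $\Delta(a,c)$.

The **bracketing** of an increasing tuple is obtained by splitting it at the gap with the least $\Delta$, and repeating this in both parts. The bracketing of a subtuple is obtained by erasing the omitted entries. A sample has one of five bracketings, which we call its **shape**:

$$\mathsf A=1(2(34)),\quad\mathsf B=(12)(34),\quad\mathsf C=1((23)4),\quad\mathsf D=(1(23))4,\quad\mathsf E=((12)3)4.$$

CH enters only through the following lemma.

**Lemma 4.1.** *Under CH there is a symmetric function $e$ from pairs of distinct reals to the positive integers such that, for all $a<b$, the set*

$$K(a,b)=\{c>b:\ e(a,c)<\Delta(a,b)\ \text{and}\ e(b,c)<\Delta(a,b)\}$$

*is finite.*

Let $t(y)$ be the largest element below $y_3$ of the finite set

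$$K(y_1,y_2)\ \cup\ \big\{q_i:\ i\le\max\{\Delta(y_2,y_3),\Delta(y_3,y_4),e(y_3,y_4)\}\big\}.\tag{8}$$

Then $y_2\le t(y)<y_3$. Our estimators report $t(y)$ with probability $p(y)$, and $y_3$ otherwise. To specify $p$, define the indicators

$$\kappa=I\{y_3\in K(y_1,y_2)\},\qquad\zeta=I\{y_4\notin K(y_2,y_3)\},\qquad\nu=I\{e(y_3,y_4)\ge\Delta(y_2,y_3)\}.$$

We use three rules.

| Rule | $(\lambda,\mu)$ | Quantity | $\mathsf A$ | $\mathsf B$ | $\mathsf C$ | $\mathsf D$ | $\mathsf E$ |
|---|---|---|---|---|---|---|---|
| 0 | $(1,1)$ | $13p$ | $9$ | $10$ | $12$ | $13$ | $11$ |
| 1 | $(1,1)$ | $32p$ | $22$ | $24+2\kappa$ | $29-4\nu$ | $32-2\zeta-4\nu$ | $26$ |
| 2 | $(17,15)$ | $45p$ | $29$ | $33+4\kappa$ | $40-2\nu$ | $45-3\zeta-3\nu$ | $35$ |

In Rule 0 we omit $K$ and $e$ from (8). This rule is Borel and does not require CH.

### 4.3. Proofs

*Proof of Lemma 4.1.* Let $\prec$ be a well-ordering of $\mathbb R$ in which every point has countably many predecessors. For each $c$ choose an injection $f_c$ from its predecessors to the positive integers. For $a\prec c$, let $e(a,c)=e(c,a)$ be the maximum of $f_c(a)$ and the finitely many numbers $\Delta(u,u')$ for which

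$$u<u',\qquad u,u'\prec c,\qquad f_c(u),f_c(u')\le f_c(a).$$

If $a,b\prec c$, then $\max\{e(a,c),e(b,c)\}\ge\Delta(a,b)$. Hence every $c\in K(a,b)$ satisfies either $c\prec a$ and $f_a(c)<\Delta(a,b)$, or $c\prec b$ and $f_b(c)<\Delta(a,b)$. There are finitely many such $c$. □

*Proof of the upper bounds in Theorems 4.1 and 4.2.* Call $x$ *blocked* if $t(x^{(3)})<x_3$. Then $\sigma(x)=p_3$ if $x$ is blocked, and $\sigma(x)=0$ otherwise.

If $x$ is blocked, the interval $[x_3,x_4)$ misses the set (8) for $y=(x_1,x_2,x_4,x_5)$. Thus $\Delta(x_3,x_4)$ exceeds $\Delta(x_4,x_5)$ and $\Delta(x_2,x_4)$, and the latter must equal $\Delta(x_2,x_3)$. So the bracketing of $x$ contains $(34)$. For Rules 1 and 2 we also obtain

$$e(x_4,x_5)<\Delta(x_3,x_4),\qquad x_3\notin K(x_1,x_2).\tag{9}$$

Let a subscript $i$ on an indicator denote its value at $x^{(i)}$. For every $x$,

$$\kappa_1+\zeta_5=1,\tag{10}$$

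since both indicators record whether $x_4\in K(x_2,x_3)$. For blocked $x$,

$$\nu_1=\nu_2=\kappa_4=\kappa_5=0,\qquad\zeta_1=\zeta_2\le\nu_4\le\zeta_4.\tag{11}$$

The first part is (9), and $\zeta_1=\zeta_2$ and $\nu_4\le\zeta_4$ hold by definition. If $\zeta_1=1$, then $x_5\notin K(x_3,x_4)$. By (9) this forces $e(x_3,x_5)\ge\Delta(x_3,x_4)>\Delta(x_2,x_3)$, so $\nu_4=1$.

The following table lists all fourteen bracketings of $x$. Each triple gives lower bounds on $13\Gamma$ for Rule 0, $32\Gamma$ for Rule 1, and $45\Gamma$ for Rule 2.

| Bracketing | Shapes of $x^{(1)},\dots,x^{(5)}$ | Not blocked | Blocked |
|---|---|---|---|
| 1(2(3(45))) | A A A A A | 9, 22, 319 | |
| 1(2((34)5)) | C C A A A | 15, 28, 589 | 6, 14, 156 |
| 1((23)(45)) | B A A C C | 4, 10, 5 | |
| 1((2(34))5) | D C C C A | 16, 25, 552 | 4, 10, 11 † |
| 1(((23)4)5) | E C C C C | 11, 18, 305 | |
| (12)(3(45)) | A A B B B | 8, 16, 107 | |
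| (12)((34)5) | C C B B B | 14, 22, 377 | 4, 10, 4 |
| (1(23))(45) | B B B D D | 4, 10, 6 † | |
| ((12)3)(45) | B B B E E | 8, 20, 295 | |
| (1(2(34)))5 | D D D D A | 17, 24, 497 | 4, 10, 2 † |
| (1((23)4))5 | E D D D C | 12, 17, 250 | |
| ((12)(34))5 | D D E E B | 16, 26, 471 | 5, 10, 34 |
| ((1(23))4)5 | E E E D D | 7, 14, 45 | |
| (((12)3)4)5 | E E E E E | 11, 26, 385 | |

The unmarked entries are obtained from (7) by giving each indicator its least favorable value, subject in the last column to the first part of (11). In the three marked entries, Rules 1 and 2 need the remaining relations.

- For (1(23))(45), the two bounds are $8+2\kappa_1+2\zeta_5$ and $-45+60\kappa_1+51\zeta_5$. Apply (10).
- For 1((2(34))5), they are $10$ and $22$ when $\zeta_1=0$. When $\zeta_1=1$ we have $\nu_4=1$, and they are $12$ and $11$.
- For (1(2(34)))5, they are $10$ and $2$ when $\zeta_1=\zeta_2=0$. Otherwise $\nu_4=\zeta_4=1$, and they are $12$ and $14$.

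The three rules therefore guarantee $\Gamma\ge4/13$, $\Gamma\ge5/16$ and $\Gamma\ge2/45$, respectively. By the equality case of (7), their risks are at most $7/13$, $43/80$ and $9-2/225$. □

*Proof of the lower bounds.* By Lemma 2.1 and the sufficiency part of Theorem 3.1, it is enough to treat a symmetric Borel estimator under $\mathcal P_s$.

Let $\operatorname{Lim}$ be the limit along a fixed nonprincipal ultrafilter on $\{1/2,1/3,\dots\}$. It is linear and monotone on bounded functions, and extends the ordinary limit at $0$. For a permutation $\pi$ of $\{1,\dots,j\}$, define a random increasing $(j+1)$-tuple by

$$X_1=U_0,\qquad X_{i+1}=X_i+\varepsilon_{\pi_i}U_i,$$

where the $U_i$ are independent and uniform on $(0,1)$. For bounded Borel $f$, put

$$M_\pi f=\operatorname{Lim}_{\varepsilon_1}\cdots\operatorname{Lim}_{\varepsilon_j}Ef(X).$$

Clearly $M_\pi f\ge\inf f$.

For $j=4$, form $\pi^{(i)}$ by deleting the first entry of $\pi$ if $i=1$, the last if $i=5$, and the larger of $\pi_{i-1},\pi_i$ otherwise. Relabel the remaining entries by $1,2,3$, preserving their relative sizes. Then

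$$M_\pi\big[f(x^{(i)})\big]=M_{\pi^{(i)}}f.\tag{12}$$

Indeed, omitting an interior point merges two gaps into $\varepsilon_lU+\varepsilon_{l'}U'$ with $l<l'$. This is within total variation distance $\min\{1,\varepsilon_{l'}/\varepsilon_l\}$ of $\varepsilon_lU$. Omitting the first point replaces $U_0$ by a variable within distance $\varepsilon_{\pi_1}$ of it, and omitting the last point only drops a gap. The errors vanish in the iterated limit, which proves (12).

Next,

$$M_\pi\sigma=M_\pi p_3\qquad\text{if }\pi_3=4.\tag{13}$$

To see this, fix $\varepsilon_1,\varepsilon_2,\varepsilon_3$, and set $f_\eta(y)=\delta_y([y_3-\eta,y_3))$. For $\varepsilon_4<\eta$ we have $0\le p_3-\sigma\le f_\eta(X^{(3)})$. As $\varepsilon_4\to0$, the law of $X^{(3)}$ converges in total variation to that of a fixed random vector $Y$. Hence $\limsup E(p_3-\sigma)\le Ef_\eta(Y)$, and the right side tends to $0$ with $\eta$ by dominated convergence.

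Let $a,b,c,z$ be the values of $M_\pi p$ for $\pi=123,\,213,\,132,\,231$, respectively. They lie in $[0,1]$. From (12), (13) and $\sigma\ge0$ we obtain the following bounds.

| $\pi$ | $\pi^{(1)},\dots,\pi^{(5)}$ | Upper bound on $M_\pi\Gamma$ |
|---|---|---|
| 2341 | 231, 231, 231, 231, 123 | $3\mu z-\lambda(2z+a)$ |
| 2143 | 132, 132, 213, 213, 213 | $\mu(2c+b)-3\lambda b$ |
| 1324 | 213, 123, 123, 132, 132 | $\mu(b+2a)-2\lambda c$ |
| 2314 | 213, 213, 213, 231, 231 | $3\mu b-2\lambda z$ |

For $\lambda=\mu=1$, add the four bounds with weights $6,3,3,1$. The sum is $4z\le4$. Thus $\inf\Gamma\le4/13$, and by (7) the maximal risk is at least $7/13$.

For $(\lambda,\mu)=(17,15)$, use the weights $265,170,150,86$. The sum is $-5a-9z\le0$. Thus $\inf\Gamma\le0$, and the maximal risk is at least $9$, which is the risk of $Y_3$. □

## 5. Minimax results for several strata

### 5.1. A Stein-type effect

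Stein (1956) showed that the usual estimator of $d$ unrelated normal means is inadmissible for $d\ge3$, although it remains minimax. In our problem pooling unrelated strata can lower the minimax risk itself. If $\mathfrak c=\aleph_m$ with $m$ finite, the critical dimension in the next example is exactly $m+2$.

**Theorem 5.1.** *Let $N=3$, $n=1$ and $\ell(r)=|r-1|$, the absolute rank loss for the smallest value of each stratum. The best invariant strategy has risk $d$, and $V_d^B=d$. This strategy is minimax among all strategies if and only if $\mathfrak c\ge\aleph_{d-1}$. In particular, it is minimax for $d\le2$, and for $d=3$ it is minimax if and only if CH is false. Furthermore,*

$$\lim_{d\to\infty}\frac{V_d}{d}=\begin{cases}2/3,&\mathfrak c<\aleph_\omega,\\ 1,&\mathfrak c>\aleph_\omega.\end{cases}$$

If $\mathfrak c=\aleph_m$, taking $d=m+2$ gives $V_d<V_d^B$. This is the necessity part of Theorem 3.1.

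### 5.2. General stratum sizes, sample sizes and losses

Recall the constants in (3), and put $C=N^2\max\ell$. Below, $m$ is a nonnegative integer.

**Theorem 5.2.** *For all $d,N,n$ and $\ell$ the following hold.*

*(i) $d\underline v\le V_d\le V_d^B\le d\overline v+C$.*

*(ii) If $n\ge2$, then $V_d^B\le d\underline v+C$.*

*(iii) If $n=1$, then $V_d^B\ge d\overline v$.*

*(iv) If $n=1$ and $\mathfrak c\ge\aleph_m$, then $V_d\ge d\underline v+\min\{d,m+1\}(\overline v-\underline v)$.*

*(v) If $n=1$ and $\mathfrak c\le\aleph_m$, then $V_d\le d\underline v+C(m+1)$.*

Comparing these bounds with $dv^*$ gives a complete criterion.

**Corollary 5.1.** *The limit of $V_d/d$ is $\overline v$ if $n=1$ and $\mathfrak c>\aleph_\omega$, and is $\underline v$ otherwise. The best invariant strategy is minimax for every $d$ if and only if either $v^*=\underline v$, or else $n=1$, $v^*=\overline v$ and $\mathfrak c>\aleph_\omega$.*

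**Example 5.1.** Take one unit per stratum and $\ell(r)=(r-k)^2$, where $(2N+1)/6\le k<N/2$. Direct summation gives $v^*\le\ell(0)<\ell(N)$ and $v^*-\underline v=N-2k>0$. For all such $N$ and $k$, minimaxity of the best invariant strategy for every $d$ is therefore equivalent to $\mathfrak c>\aleph_\omega$.

### 5.3. Proofs

We use two published results.

The *product Ramsey theorem* (Graham et al., 1990, Section 5.1) states that, given $n_1,\dots,n_d$, $N'$ and a finite number of colors, there is an integer $T$ with the following property. If $|A_h|=T$ and the tuples $(S_1,\dots,S_d)$ of $n_h$-element subsets $S_h\subseteq A_h$ are colored, then there are $N'$-element sets $B_h\subseteq A_h$ on whose subsets the color is constant.

*Kuratowski's theorem* (Kuratowski, 1951; for this form see Hart, 2019, Theorem 3.3) states that if $\mathfrak c\le\aleph_m$, then one can assign a finite set $H_0(B)\subset\mathbb R$ to each $(m+1)$-element set $B\subset\mathbb R$ so that every $(m+2)$-element set $A$ has an element $a\in H_0(A\setminus\{a\})$.

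For finite $A$, let $H(A)$ be the union of $A$ and all $H_0(B)$ with $B\subseteq A$. For $y\in\mathbb R^d$, write $y_{-h}=\{y_i:i\ne h\}$. Then

$$y_h\in H(y_{-h})\quad\text{for all but at most }m+1\text{ indices }h.\tag{14}$$

Indeed, $m+2$ exceptional coordinates would be distinct, and would contradict the property of $H_0$.

*Proof of the upper bounds in Theorem 5.2.* We may assume $d\ge2$, since every risk is at most $C$ when $d=1$. Use $\mathcal P_s$. Each term in (3) corresponds to a target rank $\rho_j$, $0$, $N$ or $\rho_j-1$. For each target we give an estimator and bound the expected number of strata in which it misses that rank. A miss adds at most $\max\ell$ to the loss. The target $\rho_j$ is attained by $Y_j$.

For the target $0$, report in stratum $h$ the smallest observation from the other strata, minus $1$. A miss requires that the least value of stratum $h$ be below all those observations. This event depends only on the samples in the other strata. Given it, with probability at least $1/N$ that value is sampled, and stratum $h$ then holds the strictly smallest observation. The latter events are disjoint in $h$. So the expected number of misses is at most $N$. The target $N$ is treated in the same way.

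For the target $\rho_j-1$ with $n\ge2$, report $y^h_j-\varepsilon_h$, where $\varepsilon_h$ is the least distance between two observations belonging to one stratum other than $h$. A miss requires that stratum $h$ contain two values closer than $\varepsilon_h$. Given this, such a pair is sampled with probability at least $1/\binom N2$. Stratum $h$ then has an observed gap smaller than all those of the other strata. Again these events are disjoint, so the expected number of misses is at most $\binom N2$. All estimators so far are Borel. This proves the upper bounds in (i) and (ii).

For the target $\rho_1-1$ with $n=1$ and $\mathfrak c\le\aleph_m$, report

$$t^h(y)=\max\Big(\{y_h-1\}\cup\{a\in H(y_{-h}):a<y_h\}\Big).\tag{15}$$

A miss requires that some value of stratum $h$ lie outside $H(y_{-h})$. By independence this has probability at most $N\,P\{y_h\notin H(y_{-h})\}$. By (14), these bounds sum to at most $N(m+1)$. This proves (v). □

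*Proof of the lower bound in (i).* By Lemma 2.1, consider a finite mixture of nonrandomized symmetric estimators $t=(t^1,\dots,t^d)$. A number $a$ has one of $2n+1$ positions relative to $y^h$: it equals one of the observations, or lies in one of the $n+1$ gaps. Given the position, the pair $(y^h,a)$ is determined by a set of $n$ or $n+1$ numbers.

Apply the product Ramsey theorem once for each $t$, each $h$ and each position. For $T$ large enough, any $T$-element sets $A_1,\dots,A_d\subset\mathbb R$ contain $(2N+1)$-element sets $B_1,\dots,B_d$ with the following property. For samples $y$ from these sets and $a\in B_h$, the truth of $a\le t^h(y)$ depends only on $t$, $h$ and the position of $a$.

Some single sample realizes all $2n+1$ positions, so the positions for which the inequality holds form an initial segment. Take a population with stratum $h$ inside $B_h$. Then each $t^h$ has one of the ranks

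$$0,\ \rho_1-1,\ \rho_1,\ \dots,\ \rho_n-1,\ \rho_n,\ N,\tag{16}$$

with the same choice for every sample. Its expected loss is at least $\underline v$. □

*Proof of (iv).* Let $b=\min\{d,m+1\}$. We choose the sets $A_h$ of the preceding proof so that, for every $t$ in the mixture,

$$t^h(y)<y_h\ \Longrightarrow\ t^h(y)<\min A_h\qquad(h\le b,\ y\in A_1\times\dots\times A_d).\tag{17}$$

This excludes the choice $\rho_1-1$ in (16) for $h\le b$. These strata then contribute at least $\overline v$ each, which gives (iv).

We need a standard counting fact of the kind found in Erdős and Hajnal (1966). If $|\Lambda_i|=\aleph_i$, every coloring of $\Lambda_1\times\dots\times\Lambda_j$ with countably many colors is constant on a product of $T$-element sets. For $j=1$ this is the pigeonhole principle. Inductively, each point of $\Lambda_j$ yields such a product in the first $j-1$ coordinates, together with a color. There are only $\aleph_{j-1}$ possible outcomes, so $T$ points yield the same one.

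Fix $A_{b+1},\dots,A_d$ arbitrarily, and let $u$ range over their finite product. For each $w=(y_2,\dots,y_b)\in\mathbb R^{b-1}$, choose rationals $a_1>\dots>a_T$ successively. Require $a_{i+1}$ to exceed every value $t^1(a_l,w,u)$, $l\le i$, that is below $a_l$. This is possible because, by induction, these finitely many values are all below $a_i$. For $2\le h\le b$, choose a rational $s_h<y_h$ exceeding every value $t^h(a_i,w,u)$ that is below $y_h$.

Color $w$ by $(a_1,\dots,a_T,s_2,\dots,s_b)$. Since $\mathfrak c\ge\aleph_{b-1}$, the color is constant on a product $A_2\times\dots\times A_b$ of $T$-element sets; for $b=1$ this step is vacuous. Put $A_1=\{a_1,\dots,a_T\}$. Then (17) holds for $h=1$ by construction, and for $2\le h\le b$ because $s_h<\min A_h$. □

*Proof of (iii).* Let $\delta$ be symmetric and Borel. Use the prior $x^h_i=U_h+i\varepsilon$, with $U_h$ independent and uniform on $(0,1)$. Let $I_h$ be the sampled index, so that $y_h=U_h+I_h\varepsilon$. The law of $(y,I)$ is within total variation distance $dN\varepsilon$ of that of the independent pair $(U,I)$.

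Given $(y,I)$, stratum $h$ consists of the values $y_h+(i-I_h)\varepsilon$. As $\varepsilon\to0$, the rank of a fixed number $a$ among them becomes $0$, $I_h$ or $N$, according as $a<y_h$, $a=y_h$ or $a>y_h$. By dominated convergence, the Bayes risk in each stratum tends to a convex combination of $\ell(0)$, $v^*$ and $\ell(N)$. Hence the maximal risk is at least $d\overline v$. □

*Proof of Theorem 5.1.* Here $v^*=\overline v=1$ and $\underline v=2/3$. Theorem 5.2 gives $V_d^B=d$, the stated limits, and $V_d=d$ when $\mathfrak c\ge\aleph_{d-1}$.

It remains to consider $\mathfrak c\le\aleph_{d-2}$. Use (15) with $m=d-2$. Each estimate is below an observed value, so its rank is at most $2$ and its loss is at most $1$.

Fix a population, and let $y$ be the sample consisting of the smallest value of each stratum. By (14), $y_h\in H(y_{-h})$ for some $h$. Change this sample by taking the second smallest value in stratum $h$. The estimate in that stratum then has rank $1$ and loss $0$. The changed sample has probability $3^{-d}$. Thus the risk is at most $d-3^{-d}$ for every population, and the best invariant strategy is not minimax. □
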